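\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heading}[1]{\vspace{0.5cm}\begin{center}#1\end{center}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Proof and a Correction of the Mean Square Error Formula for
Nonparametric Partial Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Abstract.}
Nonparametric partial importance sampling learns a proposal for a few
coordinates of an integration problem by means of a frequency polygon.
Neddermeyer (2008) stated an expansion of its mean square error and derived a
bin width from it. That statement is false as printed. This article proves a
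corrected version with the same constants and the same bin width. The proof is
elementary and self-contained. An exact identity removes the random
normalizing constant, and a single lower tail bound controls the random
denominator. The original formula is recovered unchanged when the integrand
depends only on the selected coordinates and two explicit regularization errors
are negligible. For general integrands its leading term is confirmed, but a term
of the order of the squared bin width is missing from it.

\heading{1. INTRODUCTION}

The price of a financial derivative is often a high-dimensional integral which
has to be computed by Monte Carlo simulation. Importance sampling (IS) lowers
the variance of the simulation if a good proposal can be found. Zhang (1996)
estimated the optimal proposal from a trial sample with a kernel estimator.
Neddermeyer (2009) used the cheaper linear blend frequency polygon (LBFP)
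instead. Nonparametric partial IS (NPIS), due to Neddermeyer (2008), applies
this estimator only to the most influential coordinates.

The theoretical basis of NPIS is Theorem 1 of Neddermeyer (2008), an expansion
of the mean square error (MSE). Its proof splits the conditional variance into
two terms. For one term the reader is referred, by analogy, to a proof in
Neddermeyer (2009). In the other, the estimated proposal is replaced by its
limit without an argument. We know of no other proof. Later work on estimated
proposals provides central limit theorems (Delyon and Portier 2021) and
nonasymptotic error bounds (Aeckerle-Willems, Klebanov, and Weissmann 2026),
but not this expansion.

The main difficulty is that the estimated proposal is a ratio of random
quantities and appears in a denominator. We work with the relative error of the
unnormalized estimate. The linear terms then cancel exactly, and the
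normalizing constant enters only through its first two moments. Since the
estimate is a sum of non-negative terms, it is very rarely too small. No lemma
from the papers above is needed, and two derivatives suffice in place of three.

The printed theorem cannot be proved as it stands. If its smoothness assumption
permits a jump at the boundary of the support, there is a counterexample. If it
does not, its assumptions contradict each other. We therefore drop the
assumption that causes the contradiction, require smoothness across the
boundary, and keep track of the terms that were left out.

Several ingredients are borrowed. The split of the conditional variance is
Neddermeyer's. The numerical constants are those of the classical theory of
frequency polygons (Terrell 1983; Hjort 1986; Scott 1992), and the lower tail
bound is that of Maurer (2003). All three are derived again below.

Section 2 describes the estimator and Section 3 states the result. Section 4
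relates it to the original assumptions, Section 5 contains two examples, and
Section 6 concludes. The proofs are collected in the appendices.

\heading{2. NONPARAMETRIC PARTIAL IMPORTANCE SAMPLING}

The aim is to compute $I=\int\varphi p\in(0,\infty)$, where $\varphi\geq0$ is a
payout and $p$ is a density on $\RR^d$. Write $x=(y,z)$, where $y=x_u$ holds the
$k=|u|$ selected coordinates, and suppose that $p(x)=p(y)p(z)$. The optimal
proposal and its marginal are
\[
q^{\text{opt}}=\varphi p/I,\qquad q(y)=\int q^{\text{opt}}(y,z)\,dz .
\]
The dependence of the payout on $z$ is measured by
\[
\nu(x)=\varphi(x)p(y)-Iq(y),\qquad
r(y)=\frac{\int\nu(y,z)^2p(z)\,dz}{I^2q(y)^2}.
\]
Thus $r$ is the squared coefficient of variation of $\varphi$ given $y$.
Quotients with $q$ in the denominator are set to zero on $\{q=0\}$.

Divide $\RR^k$ into cubic bins of width $h$ with mid-points in $h\mathbb{Z}^k$.
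(The proof of Theorem 1 is the same for a shifted grid.) If $m(y')$ is the
mid-point of the bin containing $y'$, the LBFP has the kernel
\[
K(y,y')=h^{-k}\prod_{i=1}^k\left(1-\frac{|y_i-m_i(y')|}{h}\right)^{+}.
\]
Fix a trial density $q_0$ that is positive wherever $\varphi p$ is. The bin
width $h$, a threshold $c>0$, and a floor $\delta>0$ depend on the trial sample
size $M$. Let $A=\{q\geq c\}$, and let $V$ be the volume of $A$.

\bigskip
\hrule
\medskip
\noindent\textbf{Algorithm -- NPIS (Neddermeyer 2008)}

\step{Stage 1:} Draw $\tilde x^1,\ldots,\tilde x^M$ independently from $q_0$ and
put $\omega^j=(\varphi p/q_0)(\tilde x^j)$. Form
\[
\hat f(y)=\frac1M\sum_{j=1}^M\omega^jK(y,\tilde y^j),\qquad
\hat q=\frac{(\hat f+\delta)\one_A}{\int_A(\hat f+\delta)} .
\]
\step{Stage 2:} Draw $x^1,\ldots,x^N$ independently from $\hat q(y)p(z)$ and
return
\[
\hat I=\frac1N\sum_{i=1}^N\frac{\varphi(x^i)p(y^i)}{\hat q(y^i)} .
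\]
\hrule
\bigskip

The original description omits the factor $h^{-k}$, and it uses the mean of the
weights $\omega^j\one_A(\tilde y^j)$ in place of $\int_A\hat f$. We normalize
exactly, since both Stage 2 and the original proof require $\hat q$ to be a
density.

\heading{3. THE MEAN SQUARE ERROR}

Define $R=\int\nu(x)^2p(z)/q(y)\,dx=I^2\int rq$ and
\[
H_1=\frac{49}{2880}\sum_i\int\frac{(\partial_i^2q)^2}{q}
+\frac1{64}\sum_{i\neq j}\int\frac{\partial_i^2q\,\partial_j^2q}{q},\qquad
H_2=\int\frac{(q^{\text{opt}})^2}{q\,q_0}.
\]
The formula stated by Neddermeyer (2008) is
\begin{equation}\label{printed}
\E[\hat I-I]^2=\frac1N\left[R+I^2\left\{h^4H_1+\frac{2^k}{3^kMh^k}H_2\right\}
(1+o(1))\right].
\end{equation}
The costs of the threshold and of the floor do not appear in it. They are
\[
\tau=\int q\one_{\{q<c\}},\qquad \gamma=\frac{\delta^2}{I^2}\int_A\frac1q .
\]
We abbreviate $n=Mh^k$ and $\eps=h^4+n^{-1}+\gamma$. The Laplacian is denoted by
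$\Delta$.

\begin{thm}
Let Conditions 1--4 of Appendix A hold. As $M\to\infty$, uniformly in $N\geq1$,
\begin{equation}\label{main}
\E[\hat I-I]^2=I^2\tau^2+\frac1N\left[R_M+I^2\left\{h^4H_1
+\frac{2^k}{3^kMh^k}H_2+\gamma\right\}(1+o(1))\right],
\end{equation}
where $R_M=I^2\,\E\int_Arq^2/\hat q$ has the following properties.
\begin{itemize}
\item[(a)] If $R<\infty$ and $\int r^3q^4<\infty$, then $R_M\to R$.
\item[(b)] If $r$ is bounded, then
$R_M=R-\frac18I^2h^2\int r\Delta q+o(\sqrt\eps)+\mathcal O(\tau)$.
\end{itemize}
The sum of the first two terms in braces is minimized by
\[
h^{\text{opt}}=\left(\frac{kH_22^k}{4H_13^k}\right)^{\frac1{4+k}}
M^{-\frac1{4+k}} .
\]
\end{thm}
\noindent The proof is given in Appendix A.

\medskip
Suppose first that $\nu=0$, which is always the case for $k=d$. Then $R_M=R=0$,
and (\ref{printed}) holds if and only if $\gamma+N\tau^2=o(h^4+n^{-1})$. For
$h=h^{\text{opt}}$ and $N\asymp M$ this gives the rate $N^{-(8+k)/(4+k)}$.

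For general $\nu$, the braces still describe the variance that is due to $y$.
Part (a) confirms the limit $N\E[\hat I-I]^2\to R$, provided that $N\tau^2\to0$.
Part (b) shows that $R_M-R$ can be much larger than the braces. In that case
$h^{\text{opt}}$ need not minimize the whole MSE.

The hypotheses of (a) are mild. H\"older's inequality gives
$r^3q^4\leq\int(q^{\text{opt}})^4p(z)^{-3}dz$, and
$rq^2\leq\int(q^{\text{opt}})^2p(z)^{-1}dz$ by definition. If $q_0$ is the
product of a bounded density in $y$ and $p(z)$, both hypotheses therefore follow
from $\E(\omega^1)^4<\infty$ and $H_2<\infty$.

\heading{4. COMPARISON TO THE ORIGINAL ASSUMPTIONS}

Put $e=h^4+n^{-1}$. Since $h^8+n^{-2}\asymp e^2$, the five assumptions of
Neddermeyer (2008), in which $c\to0$, can be written as follows.
\begin{enumerate}
\item The density $q$ is bounded, its derivatives up to order three are
continuous and square integrable on its support, and
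$\int(\Delta q)^4q^{-3}<\infty$.
\item $\E(\omega^1)^4<\infty$.
\item $M,N,n\to\infty$, $h\to0$, $V\delta=o(h^2)$, and
$M^3(V\delta)^4\to\infty$.
\item $e=o(\delta c^2)$ and $e=o(c)$.
\item $\tau^2=o(e/M)$.
\end{enumerate}
Assumption 2 is printed with $q$ in place of $q^{\text{opt}}$. We read it as a
condition on the weights, as in Neddermeyer (2009). The two versions agree for
$k=d$.

\begin{prop}
Let Assumptions 1--4 hold.
\begin{itemize}
\item[(i)] If $q$ is Lipschitz and twice continuously differentiable on $\RR^k$,
and the integrals in $H_1$ and $H_2$ are finite, then Conditions 1--4 of
Appendix A hold.
\item[(ii)] If $q$ is continuous on $\RR^k$, then Assumption 5 fails.
\end{itemize}
\end{prop}
\noindent The proof is given in Appendix B.

\medskip
By (i), the only additional requirement behind (\ref{main}) is regularity of $q$
on the whole space. If Assumption 1 is read on $\RR^k$ and $k\leq3$, the range
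recommended for NPIS, the Lipschitz property follows from Sobolev's embedding.
By (ii), the printed theorem is empty for continuous $q$. The next section shows
that it can fail for discontinuous $q$, and that our conditions are compatible
with a negligible truncation bias.

\heading{5. EXAMPLES}

In both examples $p$ is the standard normal density.

\heading{Example 1. A Digital Payout}

Let $d=k=1$, $\varphi=\one_{[0,1]}$, and $q_0=q$. Choose $h=M^{-1/5}$,
$c=h^{1/4}$, and $\delta=h^3$. For large $M$ we have $A=[0,1]$, $\tau=0$, and
$e=2h^4$. Assumptions 1--5 all hold, and (\ref{printed}) claims that
$N\E[\hat I-I]^2=\mathcal O(h^4)$.

Every weight equals $I$, and only half of the bin centered at zero lies in the
support. As $Mh\to\infty$, we get $\hat f(0)\to Iq(0)/2$ and
$\hat f(h)\to Iq(0)$ in probability. Also $\int_A(\hat f+\delta)\to I$ in
probability, because only trial points within $2h$ of the boundary lose mass.
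Hence $h^{-1}\int_0^h\hat q\to\frac34q(0)$ in probability. The Cauchy--Schwarz
inequality and Fatou's lemma give
\[
\frac{N\E[\hat I-I]^2}{I^2}=\E\int_0^1\frac{(q-\hat q)^2}{\hat q}
\geq\E\,\frac{\{\int_0^h(q-\hat q)\}^2}{\int_0^h\hat q}
\geq\left(\frac{q(0)}{12}+o(1)\right)h .
\]
So (\ref{printed}) is false. Using the original denominator $I+\delta$ in the
weights of Stage 2 does not help, since it multiplies the conditional variance
by a factor of at least one.

\heading{Example 2. Smooth Payouts}

Let $k\leq3$, $d=k+1$, and $\varphi(y,z)=1+\exp(-|y|^2/4)\sin z$. Then $I=1$,
$q$ is the standard normal density, and $r=\alpha q$ for a constant $\alpha>0$.
Let $q_0$ be the product of the $\mathcal N(0,4\mathbf I_k)$ density and $p(z)$.
Choose $h=h^{\text{opt}}$, $c=h^6$, $\delta=h^7$, and $N\asymp M$.

The set $A$ is a ball of radius $\mathcal O(\sqrt{\log(1/h)})$, and Conditions
1--3 follow. In Condition 4, $W$ is at most a multiple of
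$\int\exp(-|y|^2/8)\,dy$, whereas $n^2\delta\asymp h^{-1}$. Furthermore,
$\gamma\leq Vh^8$ and $\tau=h^{6+o(1)}$, so that $\gamma+N\tau^2=o(h^4)$.
Theorem 1 and an integration by parts yield
\[
N\E[\hat I-I]^2=R+\frac{\alpha h^2}{8}\int|\nabla q|^2+o(h^2).
\]
The MSE thus exceeds $R/N$ by a term of order $N^{-(6+k)/(4+k)}$, and not
$N^{-(8+k)/(4+k)}$ as (\ref{printed}) would imply. A similar term of order $h^2$
occurs in Neddermeyer (2009) for integrands that change sign.

For the Black--Scholes type payout $\varphi=\exp(\sigma y_1)$, the density $q$ is
a shifted normal one, and the conditions are verified in the same way. Now
$\nu=0$, and (\ref{printed}) holds exactly as printed.

\heading{6. CONCLUSION}

The MSE of NPIS was derived from one algebraic identity, moment computations for
the LBFP, and one tail bound. The constants $H_1$ and $H_2$, the bin width that
balances them, and the limiting variance $R$ are those given by Neddermeyer
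(2008). His assumptions had to be repaired, and his formula needs an additional
term when the remaining coordinates matter. Marginal proposals with jumps or
kinks are not covered by the result.

\heading{APPENDIX A: PROOF OF THEOREM 1}

\noindent{\bf Prerequisites for Theorem 1.}
Let $(Y,\omega)$ have the distribution of $(\tilde y^1,\omega^1)$. All limits
refer to $M\to\infty$.

\step{Condition 1:} The density $q$ is bounded and twice continuously
differentiable on $\RR^k$. The functions $g_i=\partial_i^2q/\sqrt q$ are square
integrable, and $H_2=\E[\omega^2/q(Y)]/I^2$ is finite.

\step{Condition 2:} We have $h\to0$, $n\to\infty$, $c\to0$, and
\[
\eta=\sup\{|q(y')/q(y)-1|:\ y\in A,\ |y'-y|_\infty\leq2h\}\to0 .
\]

\step{Condition 3:} $\delta=o(c)$ and $V\delta=o(h^2)$.

\step{Condition 4:}
$W=\E[\omega^4q(Y)^{-3}\one_{\{q(Y)\geq c/2\}}]=o(n^2\delta)$.

\bigskip
\noindent{\bf Proof of Theorem 1.}
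After dividing $\varphi$ and $\delta$ by $I$, we may assume $I=1$. Let $M$ be so
large that $\eta\leq1/4$, and let $C$ denote constants independent of $M$ and
$y$. As $V$ and $W$ stay away from zero, $\delta=o(h^2)$ and
$n^2\delta\to\infty$. Also $\gamma\leq(\delta/c)^2$, so $\eps\to0$. The kernel
satisfies $0\leq K\leq h^{-k}$, vanishes for $|y-y'|_\infty>2h$, and has
\[
\int K\,dy=\int K\,dy'=1,\qquad \int K^2dy=(2/3)^kh^{-k}.
\]

\step{Step 1: An exact formula.} On $A$ define
\[
L=\frac{\hat f+\delta}{q},\qquad T=L-1,\qquad Z=\int_AqL,\qquad
a=\int_Aq=1-\tau .
\]
Then $q/\hat q=Z/L$ and $a\to1$. Write $\langle F\rangle=\E\int_AqF$. Given
Stage 1, the summands of $\hat I$ are independent with mean $a$. Their second
moment is $\int_A(1+r)q^2/\hat q$, because $\int\nu p(z)\,dz=0$. Hence
\[
\E[\hat I-1]^2=\tau^2+\frac{R_M+D}{N},\qquad R_M=\langle rZ/L\rangle,\qquad
D=\langle Z/L\rangle-a^2 .
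\]
Inserting $1/L=1-T+T^2/L$ and $\int_AqT=Z-a$ gives
\begin{equation}\label{identity}
D=\langle T^2Z/L\rangle-\E(Z-a)^2 .
\end{equation}

\step{Step 2: Second moments.} We show that
\begin{equation}\label{second}
\langle T^2\rangle=h^4H_1+(2/3)^kH_2/n+\gamma+o(\eps),\qquad
\E(Z-a)^2=o(\eps).
\end{equation}
For $y\in A$, the variable $L-\delta/q$ is the mean of $M$ independent copies of
$\xi=\omega K(y,Y)/q(y)\geq0$, and $|\E\xi-1|\leq\eta$. With $v=\E\xi^2/M$ we have
$\text{Var}\,L=v+\mathcal O(1/M)$, where $1/M=o(1/n)$. Moreover,
\begin{equation}\label{variance}
n\int_Aqv=\E\left[\omega^2h^k\int_A\frac{K(y,Y)^2}{q(y)}\,dy\right]
\to(2/3)^kH_2
\end{equation}
by dominated convergence, with dominating function $2\omega^2/q(Y)$.

Next consider the bias $b=\E\hat f-q$. The function $K(y,\cdot)$ is the density
of $y+hU$, where $U$ has independent coordinates. If $\theta_i$ is the fractional
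part of $y_i/h$, then $U_i$ is uniform on a unit interval whose center is
$-\theta_i$ with probability $1-\theta_i$ and $1-\theta_i$ otherwise. Thus
\[
\E U_i=0,\qquad
\beta_i(y):=\tfrac12\E U_i^2=\tfrac1{24}+\tfrac12\theta_i(1-\theta_i).
\]
Apply Taylor's formula in one coordinate at a time. The linear terms have mean
zero, so with $U^{i,t}=(U_1,\ldots,U_{i-1},tU_i,0,\ldots,0)$,
\[
b(y)=h^2\sum_i\int_0^1(1-t)\,\E[U_i^2\,\partial_i^2q(y+hU^{i,t})]\,dt .
\]
For every $y$, the density of $U$ is at most $\one_{[-2,2]^k}$. Minkowski's
integral inequality and the continuity of translation in $L^2$ therefore give
\begin{equation}\label{bias}
\Big\|\frac{b}{h^2\sqrt q}-\sum_i\beta_ig_i\Big\|_{L^2(A)}
\leq C\sum_i\Big\{\eta\|g_i\|_2
+\sup_{|s|_\infty\leq2h}\|g_i(\cdot+s)-g_i\|_2\Big\}\to0 .
\end{equation}
The averages of $\beta_i$, $\beta_i^2$, and $\beta_i\beta_j$ $(i\neq j)$ over a
bin are $1/8$, $49/2880$, and $1/64$. As $h\to0$, each of these bounded functions
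may be replaced by its average when it is integrated against a fixed $L^1$
function. This is Fej\'er's lemma; it is clear for continuous functions of
compact support and extends by density. For every bounded $\rho$ we obtain
\begin{equation}\label{averages}
\int_A\frac{b^2}{q}=h^4H_1+o(h^4),\qquad
\int_A\rho b=\frac{h^2}8\int\rho\Delta q+o(h^2).
\end{equation}
The set $\{q=0\}$ contributes nothing here: $\partial_iq$ vanishes on it, and so
does $\partial_i^2q$ almost everywhere.

Now $\int_Aq(\E T)^2=\int_Ab^2/q+\gamma+2\delta\int_Ab/q$. To bound the last
term, split $A$ at a fixed level $q=\kappa$. By (\ref{bias}) and the
Cauchy--Schwarz inequality,
\[
\delta\int_A\frac{|b|}q\leq\frac{C\delta h^2}{\kappa}
+h^2\sqrt\gamma\,\Big\{\sum_i\|g_i\one_{\{q<\kappa\}}\|_2+o(1)\Big\}.
\]
Letting $M\to\infty$ and then $\kappa\to0$ shows that the left side is $o(\eps)$.
Together with (\ref{variance}), this proves the first half of (\ref{second}).

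Both $q$ and $\Delta q=\sqrt q\sum_ig_i$ are integrable, so integration by parts
against a widening cutoff gives $\int\Delta q=0$. Hence
$\E Z-a=\int_Ab+V\delta=o(h^2)$ by (\ref{averages}). Finally,
$\text{Var}\,Z\leq\E\omega^2/M\leq\|q\|_\infty H_2/M=o(1/n)$. This proves the
second half.

\step{Step 3: The denominator.} We show that $Z/L$ may be replaced by $a$ in
(\ref{identity}). Put $w=\E\xi^4/M^3$. H\"older's inequality
$(\E\xi^2)^3\leq(\E\xi)^2\E\xi^4$ gives $v^3\leq2w$. From $K^4\leq h^{-3k}K$ and
Conditions 2 and 4,
\begin{equation}\label{fourth}
\int_Aqv^3\leq2\int_Aqw\leq4W/n^3=o(\delta/n).
\end{equation}
By (\ref{variance}) and the Cauchy--Schwarz inequality, $\int_Aqv^2=o(1/n)$. Since
$\E(L-\E L)^4\leq3v^2+16w$ and $|\E T|\leq\eta+\delta/c\to0$, it follows with
(\ref{second}) that $\langle T^4\rangle=o(\eps)$.

Let $\Lambda=Z/L-a=(Z-a-aT)/L$. If $L\geq1/2$, then
$|\Lambda|\leq2|Z-a|+2|T|$, so that
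\begin{equation}\label{good}
\langle\Lambda^2\one_{\{L\geq1/2\}}\rangle=\mathcal O(\eps).
\end{equation}
For the other event use $\exp(-t)\leq1-t+t^2/2$ for $t\geq0$, and
$\E\xi\geq3/4$. With $\lambda=1/(4v)$,
\[
\mathbf P(L<\tfrac12)\leq\exp(\lambda/2)\{\E\exp(-\lambda\xi/M)\}^M
\leq\exp\Big(-\frac\lambda4+\frac{\lambda^2v}2\Big)
=\exp\Big(-\frac1{32v}\Big).
\]
On this event $|T|\leq1$ and $|\Lambda|\leq(Z+1)/L\leq(Z+1)q/\delta$. As
$\E Z^2$ is bounded, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bad}
B(y):=\E[|\Lambda|\one_{\{L<1/2\}}]
\leq\frac{Cq}\delta\exp\Big(-\frac1{64v}\Big)
\leq\frac{Cq}\delta\min(v^2,v^3).
\end{equation}
Combining the two events, and using (\ref{fourth}) and the boundedness of $q$,
\[
|\langle T^2\Lambda\rangle|
\leq\langle T^4\rangle^{1/2}\,\mathcal O(\sqrt\eps)+\int_AqB=o(\eps).
\]
Hence $D=a\langle T^2\rangle+o(\eps)$ by (\ref{identity}) and (\ref{second}). We
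have $H_2>0$. Also
$H_1=\frac1{720}\sum_i\|g_i\|_2^2+\frac1{64}\|\sum_ig_i\|_2^2>0$, because a
density cannot be affine in a coordinate. The error $o(\eps)$ can therefore be
written as a factor $1+o(1)$, which proves (\ref{main}). The bin width
$h^{\text{opt}}$ is the solution of $4h^4H_1=k(2/3)^kH_2/(Mh^k)$.

\step{Step 4: The term $R_M$.} For (a), write
$R_M=a\int_Arq+\langle r\Lambda\rangle$. The first term tends to $R$. The function
$G(y)=\E[|\Lambda|\one_{\{L\geq1/2\}}]$ is at most $2\E Z+1\leq C$. By
(\ref{good}), for every $\kappa>0$,
\[
\int_ArqG\leq C\kappa\sqrt\eps+C\int rq\one_{\{r>\kappa\}},
\]
so $\int_ArqG\to0$. By (\ref{bad}), H\"older's inequality, and (\ref{fourth}),
\[
\int_ArqB\leq\frac C\delta\Big(\int r^3q^4\Big)^{1/3}
\Big(\int_Aqv^3\Big)^{2/3}=o\big((n^2\delta)^{-1/3}\big)\to0 .
\]
This proves (a). For (b), multiply
\[
Z/L=a-aT+(Z-a)(1-T)+T^2Z/L
\]
by $r$ and apply $\langle\cdot\rangle$. The first term gives $R+\mathcal O(\tau)$.
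The second gives $-a\int_Ar(b+\delta)=-\frac18h^2\int r\Delta q+o(h^2)$ by
(\ref{averages}). The third is $o(\sqrt\eps)$ by (\ref{second}), and the fourth is
$\mathcal O(\eps)$ by Step 3. \qed

\heading{APPENDIX B: PROOF OF PROPOSITION 1}

Since $V$ stays away from zero, Assumption 3 gives $\delta=o(h^2)$. Assumption 4
then yields $h^4\leq e=o(h^2c^2)$. Consequently
\[
h=o(c),\qquad\delta=o(c^2),\qquad e=o(c^4).
\]

(i) Conditions 1 and 3 are now immediate. Condition 2 holds because
$\eta\leq Ch/c$. By Assumption 4, both $n\delta c^2$ and $nc$ tend to infinity.
Hence $W\leq8c^{-3}\E\omega^4=o(n^2\delta)$.

(ii) Fix a cube on which $q$ is bounded away from zero, and let $c$ be smaller
than this bound. On almost every line through the cube parallel to the first
axis, $q$ is continuous and integrable. It therefore falls from $c$ to $c/2$ along
an open interval contained in $S=\{c/2<q<c\}$. The volume of $S$ is at most
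$2\tau/c$. Integrating over these lines gives
\[
c\leq C\int_S|\partial_1q|\leq C\|\partial_1q\|_{L^2(\{q>0\})}\sqrt{2\tau/c},
\]
so that $c^3=\mathcal O(\tau)$. On the other hand, $1/M\leq e$ for $h\leq1$.
Assumption 5 would thus give $\tau=o(e)=o(c^4)$, a contradiction. \qed

\heading{REFERENCES}

\begin{description}
\item Aeckerle-Willems, C., Klebanov, I., and Weissmann, S. (2026), ``Error
Bounds for Importance Sampling with Estimated Proposal Distributions,''
arXiv:2605.19989.

\item Delyon, B., and Portier, F. (2021), ``Safe adaptive importance sampling: a
mixture approach,'' in {\it Annals of Statistics}, 49, 885-917.

\item Hjort, N.\ L. (1986), ``On Frequency Polygons and Average Shifted
Histograms in Higher Dimensions,'' Technical Report, Stanford University.

\item Maurer, A. (2003), ``A bound on the deviation probability for sums of
non-negative random variables,'' in {\it Journal of Inequalities in Pure and
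Applied Mathematics}, 4, Article 15.

\item Neddermeyer, J.\ C. (2008), ``Nonparametric Partial Importance Sampling for
Financial Derivative Pricing,'' arXiv:0806.0539.

\item --- (2009), ``Computationally Efficient Nonparametric Importance
Sampling,'' in {\it Journal of the American Statistical Association}, 104,
788-802; arXiv:0805.3591.

\item Scott, D.\ W. (1992), {\it Multivariate Density Estimation}, New York:
Wiley.

\item Terrell, G.\ R. (1983), ``The Multilinear Frequency Spline,'' Technical
Report, Rice University.

\item Zhang, P. (1996), ``Nonparametric Importance Sampling,'' in {\it Journal of
the American Statistical Association}, 91, 1245-1253.
\end{description}

\end{document}
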